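# The Parameter Counts of Embedded Pseudo-Independent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Common scoring metrics for belief networks require the number of free parameters of each candidate. For full and partial *pseudo-independent* (PI) models, this number is a polynomial in the cardinalities of the variables. Xiang, Lee and Cercone set the goal of extending such formulas to networks with embedded PI submodels. We determine exactly which functions are parameter counts of these networks, up to an added polynomial. Fix a network and let its cardinalities be polynomials in $k$. The functions that occur are the polynomially bounded functions $g$ for which "$g(k)\ge j$", with $k$ in unary, belongs to the class $\exists\mathbb R$. They include every polynomially bounded function computable in time polynomial in $k$, and disjoint PI submodels of three variables suffice. Hence there is no general closed formula. We also show that no algorithm approximates the leading coefficient of the count.

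## 1 Introduction

In a PI model, a set of variables is collectively dependent although smaller subsets look independent. Searches that change one link at a time miss this dependence [23]. A learner that does look for it must decide whether it is worth its parameters, and so must be able to count them.

Xiang, Lee and Cercone [22] counted the parameters of full PI models and of some partial PI models. Their final objective was the embedded case. There, PI clusters lie inside a Bayesian network or a decomposable Markov network, and the counts of the clusters are to be combined with the count of the other variables.

Later work has dealt with the clusters in isolation. Lee and Xiang [14] treated further partial PI models. Boege, Petrović and Sturmfels [4] gave the count when arbitrary subsets are declared mutually independent. Ponce-Carrión and Sullivant [20] parameterized all models defined by marginal independence alone. In each case the count is a polynomial in the cardinalities. Commutative algebra also suggests regular behavior: in chains of ideals that are symmetric in one growing index, dimension is eventually linear [13].

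We show that embedding in a Bayesian network destroys this regularity, and we describe the functions that result (Theorem 16). For instance, one fixed network, whose variables have 2 or $k$ values, has $Q(k)+p_k$ parameters, where $Q$ is a polynomial and $p_k$ is the $k$th prime. Another fixed network provably has no closed formula for its count (Corollary 17). Settling for the leading term does not help, since its coefficient cannot be approximated by any algorithm (Theorem 18).

The closest negative results concern implication among conditional independence statements. That problem is undecidable [12, 15] and remains hard for bounded cardinalities [16]. Boege [3] encoded polynomial equations in Gaussian independence constraints. In those works the number of variables grows with the instance. Here a single network serves for all $k$, and its dimension is controlled exactly.

The proof borrows several devices. They are a configuration of Kochen and Specker [10], the 13 lines of Yu and Oh [25], von Staudt's geometric arithmetic as used by Mnëv [19] and Boege [3], and the method of first-order spectra [6, 9]. The new step is to make the parameter count itself enforce the conditions that these devices need. The result on leading coefficients uses MIP\*=RE [8].

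## 2 Background

Write $[n]=\{1,\dots,n\}$. A variable $v$ has $D_v\ge2$ values, and $D_A=\prod_{v\in A}D_v$ for a set $A$ of variables. For disjoint sets, $A\perp\!\!\!\perp A'$ denotes marginal independence. A set of at least three variables is a *full PI model* [22] when it satisfies two axioms.

- $(S_I)$ The members of each proper subset are mutually independent.
- $(S_{II})$ The set is collectively dependent.

Given $(S_I)$, axiom $(S_{II})$ just says that the whole set is not mutually independent.

**Definition 1 (PI network)** *A* constrained network *is a directed acyclic graph (DAG) with a finite list of marginal independence statements. It is a* PI network *if these statements are the axioms $(S_I)$ of some pairwise disjoint sets, called* clusters. *A cluster $\{Y,Y',Z\}$ is a* collider triple *if $Y$ and $Y'$ are nonadjacent and are the only parents of $Z$.*

The collider is the usual Bayesian network for a PI triple such as a noisy exclusive-or.

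**Definition 2 (Parameter count)** *The* model *of a constrained network consists of the strictly positive distributions that factorize according to the DAG and satisfy the statements. The* parameter count *$\omega$ is its dimension. A* family *is a fixed constrained network whose cardinalities are integer polynomials in $k=2,3,\dots$. Its count is written $\omega(k)$.*

Thus $\omega$ is the largest number of parameters that can vary freely, as in [22]. The model is semialgebraic and contains the uniform distribution. Positive distributions correspond bijectively to their conditional probability tables, so dimension can be computed from the tables. Imposing $(S_{II})$ as well changes none of the counts in our constructions (see Lemma 5).

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of integer polynomial equations and inequalities. It contains NP.

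**Definition 3 ($\exists\mathbb R$-function)** *A function $g:\{2,3,\dots\}\to\mathbb Z$ is an* $\exists\mathbb R$-function *if $|g|$ is bounded by a polynomial and the problem "is $g(k)\ge j$?", with $k$ in unary, is in $\exists\mathbb R$.*

We use the following known facts.

**(F1)** The dimension of a finite union of semialgebraic sets is the largest of their dimensions. If all nonempty fibers of a semialgebraic map have dimension $d$ (or at most $d$), then the dimension of the domain exceeds that of the image by $d$ (or at most $d$). The $t$-dimensional subspaces of $\mathbb R^r$ form a set of dimension $t(r-t)$. See [2].

**(F2)** Solvability in $[1/2,2]$ of systems of equations $x=1$, $x+y=z$, $xy=1$ is $\exists\mathbb R$-complete [1]. By rescaling and summing squares, every problem in $\exists\mathbb R$ reduces to whether a nonnegative integer polynomial $F$ of degree at most 4 has a zero in $[0,1]^m$.

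**(F3)** If such an $F$ has no zero in $[0,1]^m$, its minimum there exceeds $2^{-2^r}$, where $r$ is a fixed polynomial in $m$ and the bit size of $F$ [7].

**(F4)** Deciding whether a set given by integer polynomial equations and inequalities of bounded degree has dimension at least $j$ is in $\exists\mathbb R$ [11, 5].

**(F5)** Every isomorphism-closed class of finite relational structures in NP is defined by an existential second-order sentence. The sentence can be computed from a machine and its time bound [6].

## 3 Why Are Embedded PI Models Different?

The natural way to combine counts is to start with the count of the Bayesian network and subtract the parameters saved by each cluster. This works when the clusters are completely connected. We record this elementary extension of [4, Corollary 11] for contrast.

**Proposition 4 (Complete clusters)** *Let $\Delta$ be a collection of complete sets of a DAG, closed under subsets. If the members of each set in $\Delta$ are required to be mutually independent, then*
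$$\omega=\sum_v (D_v-1)D_{\mathrm{pa}(v)}-\sum_{A\in\Delta,\ |A|\ge2}\ \prod_{v\in A}(D_v-1).$$

Proof: Remove a childless variable $v$ and fix a distribution in the model of the rest. For $v\in A\in\Delta$ we have $A\setminus v\subseteq\mathrm{pa}(v)$, and the remaining condition is $v\perp\!\!\!\perp A\setminus v$. It says that each of the $D_v-1$ free columns of the table of $v$ is uncorrelated with every function of $A\setminus v$. Modulo constants, these functions together span a space of dimension
$$\sum_{v\in A\in\Delta,\ |A|\ge2}\ \prod_{u\in A\setminus v}(D_u-1).$$
Covariance is positive definite modulo constants. Each column therefore ranges over a linear space of this codimension. That space contains the constants, so positive tables exist. Induction and (F1) finish the proof. □

This recovers both formulas of [22]. It also covers decomposable Markov networks whose clusters lie in cliques.

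Now consider a root $B$ with children $Y,Y'$, all with $k+1$ values, and a binary $Z$ that completes a collider triple. Subtraction predicts $2k^2+3k+1$ parameters. After centering, the tables of $Y$ and $Y'$ each give $k$ vectors in a $k$-dimensional Euclidean space. Independence of $Y$ and $Y'$ says that the two lists are orthogonal. We may choose a subspace of dimension $t$, a first list that spans it, and a second list in its orthogonal complement. This uses $t(k-t)+k^2$ parameters where subtraction predicts $k^2$. Hence
$$\omega(k)=2k^2+3k+1+\lfloor k^2/4\rfloor .$$

One missing arc has turned the count into the value of an optimization problem over subspaces. The next three sections determine what such problems can express.

## 4 Parameterization by Subspaces

We first show that collider triples can simulate any marginal independence statement. To *attach a triple* to disjoint sets $A,A'$, add a variable $Y$ with parents $A$ and a variable $Y'$ with parents $A'$, each with $M+1$ values. Then add a binary $Z$ with parents $Y,Y'$, and make $\{Y,Y',Z\}$ a cluster. Put
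$$q=M(D_A+D_{A'})+M^2+1 .$$

**Lemma 5 (Cost of a triple)** *Fix a positive distribution $P$ of the old variables. Let $\rho\le M$ be the rank of the matrix $C(a,a')=P(a,a')-P(a)P(a')$, indexed by configurations of $A$ and $A'$. The tables of $Y,Y',Z$ that satisfy $(S_I)$ form a set of dimension $q$ if $\rho=0$, and of dimension at most $q-\frac34M\rho$ in general. Imposing $(S_{II})$ does not change this dimension.*

Proof: Let $F$ and $F'$ consist of the first $M$ columns of the tables of $Y$ and $Y'$. They range over an open set of dimension $M(D_A+D_{A'})$. We have $Y\perp\!\!\!\perp Y'$ exactly when $F^{T}CF'=0$, which is no restriction if $\rho=0$.

In general write $C=LR^T$, where $L$ and $R$ each have $\rho$ independent columns. The condition holds when, for some subspace $V\subseteq\mathbb R^\rho$, the columns of $L^TF$ lie in $V$ and those of $R^TF'$ lie in $V^\perp$, and only then. For fixed $V$ these are $M\rho$ independent linear equations. The choice of $V$ contributes at most $\rho^2/4\le M\rho/4$ dimensions.

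Given $Y\perp\!\!\!\perp Y'$, the rest of $(S_I)$ says that averaging $P(Z=1\mid y,y')$ over either argument gives a constant. Such functions form a linear space of dimension $1+M^2$ that contains the constants. Axiom $(S_{II})$ removes only the constants. □

**Corollary 6 (Simulation)** *For every family of constrained networks, there is a family of PI networks, all of whose clusters are collider triples, such that the two counts differ by a polynomial.*

Proof: Choose a polynomial $M\ge2\prod_vD_v$. Replace each statement $A\perp\!\!\!\perp A'$ by a triple attached to $A,A'$. The old distributions that satisfy all statements extend to a set of dimension $\omega+\sum q$. The other old distributions extend to a set of dimension at most $\prod_vD_v+\sum q-\frac34M<\sum q$. □

We may now use arbitrary statements. Take independent roots $X_1,\dots,X_s$ with $n$ values each, and one more root $B$. Let $\pi$ be their product distribution. Let $E$ be the Euclidean space of mean-zero functions of $B$, with covariance as the inner product.

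For $J\subseteq[s]$, let $H_J$ be the space of functions $u:[n]^J\to E$, with inner product $\mathbb E_\pi\langle u,u'\rangle$. We also regard these as functions on $[n]^s$. For $K\subseteq[s]$, write $u\perp_K u'$ if
$$\mathbb E_\pi\big[\langle u(X),u'(X)\rangle\mid X_K\big]=0 .$$
In particular, $\perp_{[s]}$ is *pointwise* orthogonality.

A *subspace program* has finitely many unknowns $U_a$, each with a scope $J_a\subseteq[s]$, and finitely many constraints $U_a\perp_KU_b$ with $a\ne b$. A *solution* consists of $\pi$ and subspaces $U_a\subseteq H_{J_a}$ that satisfy the constraints. Let $\mathrm{Sol}_d$ be the set of solutions with $\dim U_a=d_a$ for all $a$.

Given weights $w_a\ge\dim H_{J_a}$, we turn the program into a constrained network. For each unknown, add a variable $T_a$ with $w_a+1$ values and parents $X_{J_a},B$. Impose $T_a\perp\!\!\!\perp X_{[s]}$. For each constraint $U_a\perp_KU_b$, impose $(X_K,T_a)\perp\!\!\!\perp T_b$.

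**Lemma 7 (Subspace count)** *The model of this network is a union of pieces, one for each nonempty $\mathrm{Sol}_d$, of dimension*
$$\sum_aw_a+\sum_aw_ad_a+\dim\mathrm{Sol}_d .$$

Proof: For $t\in[w_a]$, put $u_{a,t}(x)(b)=P(T_a=t\mid x,b)-P(T_a=t)$. The statement $T_a\perp\!\!\!\perp X_{[s]}$ says that every $u_{a,t}$ lies in $H_{J_a}$. The table of $T_a$ is then equivalent to its marginal together with these $w_a$ vectors. Moreover,
$$P(T_a=t,\,T_b=t'\mid x)=P(T_a=t)P(T_b=t')+\langle u_{a,t}(x),u_{b,t'}(x)\rangle .$$
Averaging with $x_K$ fixed shows that $(X_K,T_a)\perp\!\!\!\perp T_b$ holds exactly when $u_{a,t}\perp_Ku_{b,t'}$ for all $t,t'$. Thus the statements hold exactly when the spans $U_a=\mathrm{span}_t\,u_{a,t}$ form a solution.

Over a given solution we choose, for each $a$, a marginal and $w_a$ vectors that span $U_a$ and keep the table positive. These conditions are open, and small spanning vectors satisfy them. The fiber therefore has dimension $\sum_aw_a(1+d_a)$. □

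The weights reward large subspaces, and we use them to force subspaces to fill their ambient space. A *decomposition* is a designated set of unknowns with a common scope $J$, constrained to be pairwise $\perp_K$ for one $K\subseteq J$. In a solution it is *tight* if their dimensions sum to $\dim H_J$. Write $U_a(x_K)\subseteq H_{J\setminus K}$ for the space of restrictions of members of $U_a$ to a fixed $x_K$.

**Lemma 8 (Tightness)** *The dimensions in a decomposition sum to at most $\dim H_J$. Tight choices correspond bijectively to choices, one for each $x_K$, of an orthogonal decomposition $H_{J\setminus K}=\bigoplus_aU_a(x_K)$.*

Proof: The constraints say that the spaces $U_a(x_K)$ are pairwise orthogonal for each $x_K$. Also $U_a\subseteq\bigoplus_{x_K}U_a(x_K)$. Summing dimensions gives the bound. Equality holds exactly when all these inclusions are equalities and the restrictions fill $H_{J\setminus K}$ for every $x_K$. □

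From here through Section 6, $B$ has four values, so $\dim E=3$. We designate some unknowns as *counters*. A solution is *tight* if all its decompositions are tight. It is *optimal* if it is tight and maximizes the total dimension of the counters among tight solutions.

**Lemma 9 (Choice of weights)** *Fix a program in which every unknown is a counter or belongs to a decomposition, and let $n$ be a polynomial in $k$. Suppose that tight solutions exist for all $k$, and that the optimal counter total is an integer polynomial in $k$. Then, for suitable polynomial weights, $\omega(k)$ is a polynomial plus the dimension of the set of optimal solutions.*

Proof: Let there be $r$ unknowns, and put $L=3n^s$. Choose polynomials $N_2\ge rL^2+sn+4$ and $N_1\ge N_2(rL+1)$. Give each unknown weight $N_1$ for every decomposition that contains it, and a further $N_2$ if it is a counter. By Lemma 7, $\omega-\sum_aw_a$ is the maximum over $d$ of
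$$N_1\sum_{\text{decompositions }\mathcal D}\ \sum_{a\in\mathcal D}d_a\;+\;N_2\sum_{\text{counters }a}d_a\;+\;\dim\mathrm{Sol}_d .$$
The last term is less than $N_2$, and the last two together are less than $N_1$. The three terms are therefore maximized in order. The first two then have polynomial values, and the third is the dimension of the set of optimal solutions. □

## 5 Parameterization of Table Systems

We now compile a more convenient language into subspace programs.

**Definition 10 (Table system)** *A* table system *has finitely many unknown tables, each with a scope $J\subseteq[s]$, and finitely many equations of the forms*
$$t=1,\qquad t_1+t_2=t_3,\qquad t_1t_2=t_3 .$$
*Some tables with two-element scopes are* marked. *A* solution of size $n$ *assigns a function $[n]^J\to[0,1]$ to each table, so that the equations hold at every point of $[n]^s$ and every marked table is a permutation matrix.*

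Table entries will be represented by lines in $E$. Orthogonality alone does not keep a subspace from being zero, so we first need a way to force dimension one.

Let $\Lambda$ be a finite set of lines in $\mathbb R^3$, covered by designated triples of mutually orthogonal lines. A *realization* in a Euclidean space $W$ assigns a subspace $V_\ell\subseteq W$ to each $\ell\in\Lambda$, so that every designated triple becomes an orthogonal decomposition of $W$. We name lines by spanning vectors, and write $e_1,e_2,e_3$ for the axes.

**Lemma 11 (Equal dimensions)** *There is such a $\Lambda$, with $\{e_1,e_2,e_3\}$ among its triples, for which every finite-dimensional realization has $\dim V_{e_1}=\dim V_{e_2}=\dim V_{e_3}$.*

Proof: We use the basic configuration of [10]. Let
$$a=(1,1,1),\quad a'=(1,1,2),\quad b=(1,1,-1),\quad c=(1,-1,0).$$
Designate the triples
$$\{e_1,e_2,e_3\},\quad\{a',b,c\},\quad\{e_2,(1,0,1),(1,0,-1)\},\quad\{e_1,(0,1,1),(0,1,-1)\}.$$
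Also complete to triples the orthogonal pairs formed by $a$ with each of $c$, $(1,0,-1)$, $(0,1,-1)$, and by $b$ with each of $(1,0,1)$, $(0,1,1)$.

Suppose that $v\in V_a$ is orthogonal to $V_{a'}$. It is also orthogonal to $V_c$, so $v\in V_b$. Hence $v$ is orthogonal to the four subspaces assigned to $(1,0,\pm1)$ and $(0,1,\pm1)$. It then lies in both $V_{e_2}$ and $V_{e_1}$, so $v=0$. This proves $\dim V_a\le\dim V_{a'}$.

Let $\theta=\arcsin(1/3)$ be the angle between $a$ and $a'$. Any two lines at angle at most $\theta$ are both at angle exactly $\theta$ from some third line. There is therefore a closed chain through $e_1,e_2,e_3$ whose successive angles equal $\theta$. Take a rotated copy of the configuration for each step, together with the triple of axes. The inequalities around the chain give the claim. □

Fix this $\Lambda$. Let $\mu$ be the dimension of the set of realizations in $\mathbb R^3$ with $V_{e_i}=e_i$ for all $i$. This set is nonempty, as $V_\ell=\ell$ shows. By isometry, the same $\mu$ applies to any three orthogonal lines in any three-dimensional Euclidean space. We never need its value.

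Next we obtain coordinates. A *frame* is the following arrangement of 13 lines in $E$, taken from [25].

- There are three mutually orthogonal lines $\varepsilon_1,\varepsilon_2,\varepsilon_3$.
- For each $i$, there are lines $f_i^0,f_i^1$ orthogonal to each other and to $\varepsilon_i$.
- For each $\alpha\in\{0,1\}^3$ with even sum, there is a line orthogonal to $f_1^{\alpha_1},f_2^{\alpha_2},f_3^{\alpha_3}$.

Rigidity of this arrangement is studied in [24]. We need the following form, in which the lines are not assumed distinct.

**Lemma 12 (Frame)** *Frames exist and are unique up to isometry, so they form a set of dimension 3. A frame determines, up to a common sign, orthonormal coordinates along $\varepsilon_1,\varepsilon_2,\varepsilon_3$ in which*
$$f_3^0=(1,-1,0),\qquad f_2^0=(1,0,-1),\qquad f_2^1=(1,0,1).$$

Proof: Write $f_1^0=(0,c_1,s_1)$, $f_2^0=(s_2,0,c_2)$ and $f_3^0=(c_3,s_3,0)$. Passing to $f_i^1$ replaces $(c_i,s_i)$ by $(-s_i,c_i)$. The last four lines exist exactly when four determinants vanish, and these conditions read
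$$\begin{pmatrix}c_1&s_1\\ s_1&c_1\end{pmatrix}\begin{pmatrix}c_2c_3&s_2c_3\\ s_2s_3&c_2s_3\end{pmatrix}=0 .$$
The second matrix is nonzero, so $c_1^2=s_1^2$. By cyclic symmetry, $c_i^2=s_i^2$ for all $i$. The signs of the axes can now be chosen as stated. The displayed equation then holds exactly when $f_1^0=(0,1,-1)$. Each of the last four lines is orthogonal to two distinct known lines and is therefore determined. □

**Proposition 13 (Table count)** *Let $n(k)\ge2$ be an integer polynomial, and suppose that a table system has a solution of size $n(k)$ for every $k$. Then some family of constrained networks has*
$$\omega(k)=Q(k)+\dim\{\text{solutions of size }n(k)\},$$
*where $Q$ is an integer polynomial.*

Proof: We build a subspace program in four steps and describe its tight solutions. In the first three steps, orthogonality is pointwise.

*Line fields.* Take an unknown of scope $J$ for each line of $\Lambda$, and make each designated triple a decomposition with $K=J$. By Lemma 8, a tight choice is a realization in $E$ for every $x_J$. By Lemma 11, the unknown for $e_1$ assigns a line of $E$ to every $x_J$. We call this unknown a *line field*.

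Every assignment of lines is possible. Given the assignment, the other unknowns contribute exactly $(\mu+1)n^{|J|}$ dimensions, where the extra 1 is the choice of $V_{e_2}$ in a plane. Those unknowns take part in no other constraints.

Introduce 13 line fields of empty scope, constrained to form a frame. We use the coordinates of Lemma 12.

*Table entries.* For each table $t$, introduce line fields $m,w,p,a_t$ with the scope of $t$, subject to
$$m\perp\varepsilon_3;\qquad w\perp m,\ (1,0,1);\qquad p\perp m,\ w;\qquad a_t\perp p,\ \varepsilon_2 .$$
At each point, $m=(\sin\phi,-\cos\phi,0)$ for an arbitrary angle $\phi$. The other lines are then forced:
$$w=(\cos\phi,\sin\phi,-\cos\phi),\quad p=(\cos^2\phi,\cos\phi\sin\phi,1),\quad a_t=(1,0,-\cos^2\phi).$$
Thus $a_t=(1,0,-t)$ for an arbitrary function $t$ with values in $[0,1]$. Each such function arises from finitely many choices of $m,w,p$.

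*Equations.* For every table $t$ and every pair of tables $t,t'$, introduce the following line fields of scope $[s]$. Each is constrained to be orthogonal to two earlier lines. These two are distinct for all values of the tables, so the new line is uniquely determined.

| New line | Orthogonal to |
|---|---|
| $(t,t,1)$ | $(1,0,-t)$ and $(1,-1,0)$ |
| $(0,1,-t)$ | $(t,t,1)$ and $\varepsilon_1$ |
| $(t,0,1)$ | $(1,0,-t)$ and $\varepsilon_2$ |
| $(1,1,-t)$ | $(t,0,1)$ and $(1,-1,0)$ |
| $(1,t,1)$ | $(0,1,-t)$ and $(1,0,-1)$ |
| $(t,-1,0)$ | $(1,t,1)$ and $\varepsilon_3$ |
| $(t,t',1)$ | $(1,0,-t)$ and $(0,1,-t')$ |

The equations $t=1$, $t_1+t_2=t_3$ and $t_1t_2=t_3$ are imposed, respectively, by
$$(1,0,-t)\perp(1,0,1),\qquad(t_1,t_2,1)\perp(1,1,-t_3),\qquad(t_1,t_3,1)\perp(t_2,-1,0).$$

*Marked tables.* Let $\delta$ be marked, with scope $\{i,j\}$. Impose $\delta\delta=\delta$, so its entries are 0 or 1. Put $\lambda_1=(1,0,-1)$ and $\lambda_2=\varepsilon_2$.

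Introduce unknowns $V_\ell$ for $\ell\in\Lambda$ and one more unknown $R$, all of scope $\{i,j\}$. Each designated triple, together with $R$, is made a decomposition with $K=\{i\}$. A tight choice consists, for each $x_i$, of a subspace $R(x_i)\subseteq H_{\{j\}}$ and a realization in its orthogonal complement. Add the constraints
$$R,\,V_{e_2}\perp_{\{i\}}\lambda_1;\qquad R,\,V_{e_1}\perp_{\{i\}}\lambda_2;\qquad V_{e_3}\perp_{[s]}\lambda_1,\ \lambda_2,\ a_\delta .$$

These constraints force $V_{e_1}(x_i)$ and $V_{e_2}(x_i)$ to contain the constant functions with values in $\lambda_1$ and $\lambda_2$, respectively. Lemma 11 then gives $V_{e_3}(x_i)\ne0$. But its members take values in the line $(1,0,1)$ and vanish wherever $\delta=0$. Hence row $x_i$ of $\delta$ contains a 1.

If the row contains exactly one 1, then $V_{e_3}(x_i)$ is a uniquely determined line. By Lemma 11, so are $V_{e_1}(x_i)$ and $V_{e_2}(x_i)$. These three lines are orthogonal, they determine $R(x_i)$, and they satisfy the added constraints. The remaining choices for the row form a nonempty set of dimension $\mu$.

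Repeat this construction with $i$ and $j$ exchanged, so that every column also contains a 1. Finally, add a counter of scope $\{i,j\}$ that is pointwise orthogonal to $\varepsilon_1,\varepsilon_2,a_\delta$. Its members take values in $\varepsilon_3$ and vanish wherever $\delta=1$. Its dimension is thus at most the number of zeros of $\delta$, with equality for exactly one subspace. That number is at most $n^2-n$, with equality exactly when $\delta$ is a permutation matrix.

*The count.* The table system has a solution, so there is a tight solution in which every counter has dimension $n^2-n$. The optimal solutions are therefore the tight solutions with this property. Each one determines $\pi$, a frame and a solution of the table system, and every such combination occurs.

The choices of $\pi$ and the frame contribute $s(n-1)+3+3$ dimensions. Over each combination, the fiber has $(\mu+1)n^{|J|}$ dimensions for each line field of scope $J$, and $2\mu n$ for each marked table. All other choices are finite. These contributions are polynomials in $n$, so (F1) and Lemma 9 give the result. □

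## 6 Parameterization of Embedded PI Models

It remains to express an arbitrary $\exists\mathbb R$-function by one table system. We begin with scalar systems that are allowed to depend on $k$.

**Lemma 14 (Scalar systems)** *Let $g$ be an $\exists\mathbb R$-function with $0\le g(k)\le b(k)$, where $b$ is a polynomial. There are an integer polynomial $p$, an integer $e\ge1$, and systems $\Sigma_{k,j}$ for $0\le j\le b(k)$, computable in time polynomial in $k$, with the following properties. Each has $k^e$ variables ranging over $[0,1]$ and equations of the forms $x=1$, $x+y=z$, $xy=z$. Its solution set has dimension $p(k)+j$ if $j\le g(k)$ and is empty otherwise.*

Proof: Apply (F2) and (F3) to the question "is $g(k)\ge j$?". The set
$$\{y\in[0,1]^m:F(y)\le2^{-2^r}\}$$
is empty if the answer is no. If the answer is yes, it contains a neighborhood in the cube of a zero of $F$, and so has dimension $m$.

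Write $F=F_+-F_-$ by separating positive and negative coefficients. Let $2^c$ be the least power of 2 that exceeds the sum of their absolute values. The inequality is equivalent to
$$2^{-c}F_+(y)+z=2^{-c}F_-(y)+2^{-c}2^{-2^r}$$
for some $z\in[0,1]$. Both sides can be evaluated by polynomially many additions and multiplications with all intermediate values in $[0,1]$. Here $0$ and $1/2$ come from $u+u=u$ and $h+h=1$, the scaled coefficients come from their binary expansions, and $2^{-2^r}$ comes from repeated squaring. Every new variable is determined by $y$, so the dimension is unchanged.

Choose $p(k)\ge m$ for all $j\le b(k)$, and add $p(k)+j-m$ unconstrained variables. For a large enough $e$, add variables forced to zero until there are $k^e$ in all. □

**Lemma 15 (One system for all $k$)** *In the setting of Lemma 14, there is a single table system whose solutions of size $k^e$ form a nonempty set of dimension $p(k)+g(k)$ for every $k$.*

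Proof: We first show that table systems can express the logic needed for (F5).

*Boolean operations.* A table is Boolean if $tt=t$. Complements and products give all Boolean combinations as auxiliary tables of full scope, and $t=1$ asserts such a combination everywhere. For a Boolean table $\beta$, the auxiliary tables $\beta t_i$ let us impose an equation only where $\beta=1$. The guarded forms are
$$\beta\cdot t=\beta,\quad \beta\cdot t_1=(\beta t_2),\quad(\beta t_1)+(\beta t_2)=(\beta t_3),\quad(\beta t_1)\cdot t_2=(\beta t_3).$$

*A common domain.* For $j=2,\dots,s$, take a marked table $\delta_{1j}$ of scope $\{1,j\}$. These tables identify the values of all coordinates with one $n$-element domain. For $1<i<j$, take a table $\delta_{ij}$ of scope $\{i,j\}$ and require $\delta_{ij}=\delta_{1j}$ wherever $\delta_{1i}=1$. Then $\delta_{ij}$ expresses $x_i=x_j$ in the common domain.

*Relations and functions.* Divide the coordinates into storage coordinates and working coordinates, taking $s$ large enough. Store an $r$-ary relation, or a $[0,1]$-valued function, as a table on the first $r$ storage coordinates. To evaluate it at working coordinates $i_1,\dots,i_r$, possibly repeated, take a table of scope $\{i_1,\dots,i_r\}$. Require it to equal the stored table wherever, for every $l$, the $l$th storage coordinate equals $x_{i_l}$. This determines it uniquely. We can now impose any universal first-order sentence on the stored relations.

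*Quantifiers.* Store a strict linear order $<$ and a marked binary relation $\sigma$, subject to
$$\sigma(x,y)\wedge x<z\ \to\ x<y\wedge\neg(z<y).$$
Then $\sigma$ sends each element other than the last to its successor. Being a permutation, it sends the last element to the first. To eliminate a subformula $\exists y\,\varphi(\bar z,y)$ with $\varphi$ quantifier-free, store relations $S,S'$ and require
$$\sigma(x,y)\ \to\ \big[S(\bar z,y)\leftrightarrow\varphi(\bar z,y)\vee(x<y\wedge S(\bar z,x))\big],$$
$$\sigma(x,y)\wedge\neg(x<y)\ \to\ \big[S'(\bar z)\leftrightarrow S(\bar z,x)\big].$$
The relation $S$ accumulates the disjunction along the order, so $S'(\bar z)$ is equivalent to the subformula. Working from the innermost quantifier outward, we can impose any first-order sentence. Since the stored relations are unknowns, we can impose any existential second-order sentence.

*The system.* Consider structures with a linear order, a unary relation One and ternary relations Add and Mul. Accept a structure if it has $k^e$ elements for some $k\ge2$ and, with elements numbered in order, the relations list exactly the equations of some $\Sigma_{k,j}$. This class is decidable in polynomial time. Impose the sentence given by (F5).

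Store one unary function $\nu$ with values in $[0,1]$. Impose $\nu(x)=1$ where One$(x)$ holds, $\nu(x)+\nu(y)=\nu(z)$ where Add$(x,y,z)$ holds, and $\nu(x)\nu(y)=\nu(z)$ where Mul$(x,y,z)$ holds.

At size $k^e$, there are finitely many choices for the Boolean tables. For each admissible choice, $\nu$ ranges over the solutions of some $\Sigma_{k,j}$ and determines the remaining tables. Every $j\le g(k)$ occurs, including $j=0$. The solution set is therefore nonempty, and its dimension is $p(k)+g(k)$. □

**Theorem 16 (Embedded PI parameters)** *For $g:\{2,3,\dots\}\to\mathbb Z$, say that a family* realizes *$g$ if there is an integer polynomial $Q$ with*
$$\omega(k)=Q(k)+g(k)\qquad\text{for all }k\ge2 .$$
*The following are equivalent.*

*(a) $g$ is an $\exists\mathbb R$-function.*

*(b) $g$ is realized by a family of PI networks all of whose clusters are collider triples.*

*(c) $g$ is realized by a family of PI networks in which every variable has 2 or $k$ values.*

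*(d) $g$ is realized by a family of constrained networks.*

Part (b) says that the smallest PI submodels already have full expressive power. Part (c) says that the effect does not depend on specially chosen cardinalities. In both, the graph and the clusters are independent of $k$, and no variable is hidden.

Proof: Each of (b) and (c) implies (d). Suppose (d) holds. The model is described by polynomially many table entries, subject to positivity and to equations of bounded degree. This description can be written in time polynomial in $k$. Thus $\omega$ is polynomially bounded, and (F4) applied to $\omega(k)\ge Q(k)+j$ gives (a).

Suppose (a) holds. By adding a polynomial, we may assume $g\ge0$. Lemma 15 and Proposition 13 give (d), and Corollary 6 then gives (b).

For (c), we adjust this construction. The roots have $4$ or $k^e$ values. In Lemma 9, choose $N_1+1$ and $N_2+1$ to be powers of $k$. Replace $T_a$ by one variable with $N_i+1$ values for each summand $N_i$ of $w_a$, with the same parents. Impose each statement for all choices of these variables. Together they supply $w_a$ marginal parameters and $w_a$ vectors, so Lemma 7 holds with $U_a$ as the joint span. In Corollary 6, choose $M+1=k^f$.

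Now split every variable into binary or $k$-valued digits. Connect the digits of a variable completely, and draw an arc from every digit of a parent to every digit of its child. This does not change the set of distributions that factorize. Replace each triple by the cluster consisting of $Z$ and all digits of $Y$ and $Y'$.

It remains to check Lemma 5 for such a cluster. Axiom $(S_I)$ now also requires the marginals of $Y$ and $Y'$ to be products over their digits. The marginal of $Y$ is given by $P_A^TF$, where $P_A$ is the distribution of $A$. The columns of $L$ sum to zero and $P_A$ does not, so $P_A^TF$ and $L^TF$ are independent linear coordinates of $F$. The same holds for $F'$. Both the exact count and the upper bound therefore drop by $2(M-f(k-1))$.

The table of $Z$ must now become constant when averaged over any one digit. It thus has $1+(k-1)^{2f}$ parameters, and $(S_{II})$ again removes only the constants. Lemma 5 therefore holds with a different polynomial $q$, and the proof of Corollary 6 is unchanged. □

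For example, the $k$th prime, the number of divisors of $k$ and the $k$th decimal digit of $\sqrt2$ are all $\exists\mathbb R$-functions. Each is realized by a fixed PI network.

**Corollary 17 (No formula)** *Both statements below hold for PI networks whose clusters are collider triples.*

*(a) There is a fixed network for which no algorithm computes $\omega$ in time polynomial in the number of digits of the cardinalities. In particular, $\omega$ has no expression built from the cardinalities and rational constants by finitely many arithmetic operations, roundings, maxima, minima and comparisons.*

*(b) It is undecidable whether the count $\omega(k)$ of a given family is a polynomial.*

Proof: By the time hierarchy theorem, some function $g$ with values in $\{0,1\}$ is computable in time polynomial in $k$ but not in time polynomial in $\log k$. Realize it by Theorem 16(b). A fast algorithm for $\omega$ would give one for $g=\omega-Q$. Any expression of the stated kind would give such an algorithm. This proves (a).

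For (b), given a Turing machine, let $g(k)=1$ if it halts after exactly $k-2$ steps, and let $g(k)=0$ otherwise. All our constructions are effective given an algorithm for $g$ and its time bound. The resulting count $Q+g$ is a polynomial exactly when the machine never halts. □

## 7 Approximate Parameterization

In Theorem 16, $g$ is of lower order than $Q$. One might therefore hope to derive at least the leading term of the count from the structure of the network. This too is impossible.

**Theorem 18 (Leading coefficient)** *Consider families of PI networks with cardinalities of degree at most one in $k$ and with $\omega(k)=\Theta(k^2)$. No algorithm, given such a family, outputs a rational number within 1 of some limit point of $\omega(k)/k^2$. This holds even if all clusters are collider triples, each variable has at most two parents, and the variables outside the clusters form a naive Bayes network.*

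The proof uses the projective packing number of a graph $\Gamma$ [21]. This number, $\alpha(\Gamma)$, is the supremum of $\frac1d\sum_v\dim U_v$ over all $d$ and all assignments of subspaces $U_v\subseteq\mathbb R^d$ that are orthogonal on adjacent vertices.

We also use MIP\*=RE [8], in its synchronous form with perfect completeness. From a Turing machine one can compute finite sets of questions and answers, a rational distribution $\gamma$ on question pairs $(x,y)$, and a set of rejected answer pairs for each question pair. A *strategy* gives each question $x$ a projective measurement $(P_{x,a})_a$ on a common space $\mathbb C^d$. Its *error* is
$$\sum_{x,y}\gamma(x,y)\sum_{(a,b)\text{ rejected for }(x,y)}\frac1d\operatorname{tr}(P_{x,a}P_{y,b}).$$
If the machine halts, some strategy has error 0. Otherwise every strategy has error at least $1/2$. The passage from games to graphs below follows [17]; see [18] for a gapped version for independent set games.

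Proof: Let there be $\tau$ questions. Say that $(x,a)$ and $(y,b)$ *conflict* if $\gamma(x,y)>0$ and $(a,b)$ is rejected for $(x,y)$. The vertices of $\Gamma$ are the pairs $(x,a)$ that do not conflict with themselves. Two distinct vertices are adjacent if they conflict in either order or share a question.

In a strategy of error 0, conflicting projections are orthogonal. Viewing $\mathbb C^d$ as $\mathbb R^{2d}$ gives $\alpha\ge\tau$. Conversely, take a packing of value $\tau-\eta$. For each question, add the unused part of the space to one answer. Each unused part has dimension at most $\eta d$, so the resulting strategy has error at most $2\eta$. Hence
$$\alpha\ge\tau\ \text{ if the machine halts},\qquad\alpha\le\tau-\tfrac14\ \text{ otherwise}.\tag{1}$$

Let $\Gamma$ have $h$ vertices and $m$ edges, and put $N=h+12$. Take a root $B$ with $k+1$ values and, for each vertex $v$, a child $T_v$ with $Nk+1$ values. For each edge $vw$, attach a triple to $\{T_v\},\{T_w\}$ with $M=2Nk$. Then $q=8N^2k^2+O(k)$.

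Apply Lemma 7 to $B$ and the $T_v$, with $s=0$ and no constraints. Each distribution gives subspaces $U_v$ of the $k$-dimensional space $E$. The distributions with $\dim U_v=d_v$ form a set of dimension at most
$$Nk\sum_vd_v+\tfrac14hk^2+O(k).$$

For an edge $vw$, the rank $\rho_{vw}$ of Lemma 5 is the rank of the inner product on $U_v\times U_w$, so it is at most $k$. The part of $U_v$ orthogonal to $U_w$ has codimension $\rho_{vw}$. Making this restriction at one end of every edge produces a packing. Therefore
$$\sum_vd_v\le\alpha k+\sum_{vw}\rho_{vw}.$$
By Lemma 5, the triples add at most $mq-\frac32Nk\sum\rho_{vw}$ dimensions. Partitioning the model by all the $d_v$ and $\rho_{vw}$ gives
$$\omega(k)\le mq+N\alpha k^2+\tfrac14hk^2+O(k).$$

For a lower bound, take a packing in $\mathbb R^d$ of value $\alpha'$ and place $\lfloor k/d\rfloor$ orthogonal copies of it in $E$. All ranks $\rho_{vw}$ vanish, so $\omega(k)\ge mq+N\alpha'k^2-O(k)$. Here $\alpha'$ can be arbitrarily close to $\alpha$.

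Thus, with $c=8N^2m$, every limit point of $\omega(k)/k^2$ lies in $[c+N\alpha,\ c+N\alpha+h/4]$. By (1), all limit points are at least $c+N\tau$ if the machine halts, and at most $c+N\tau-3$ otherwise. An approximation within 1 would decide the halting problem. □

## 8 Conclusion

The plan of combining the counts of PI clusters with the count of the surrounding network succeeds when the clusters are completely connected. With collider triples, the count of a fixed network can be any $\exists\mathbb R$-function plus a polynomial, and no other functions occur. There is no general closed formula, and no algorithm for the leading coefficient.

These are worst-case results about large networks. For given numerical cardinalities the count can still be computed by real algebraic methods, and special classes can have simple formulas. A scoring metric that is to cover all embedded PI models must either compute dimensions case by case or use a different measure of complexity. Completing each cluster is one practical choice: it enlarges the model, and Proposition 4 then gives its exact count.
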